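\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rT}{\lfloor rT \rfloor}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\begin{document}

\title{\bf A Short Proof of the Invariance Principle for the Multivariate CUSUM of Recursive Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The limit theory of the backward CUSUM tests of Otto and Breitung rests on an invariance principle for cumulative sums of regressor-weighted recursive residuals.
We give a short proof of this theorem.
By the least squares updating formula, the cumulative sum telescopes into a fixed linear transform of the recursive estimates.
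One remainder is left, and it is bounded by the inequalities of Doob and Cauchy--Schwarz.
The null hypothesis and local alternatives are treated by the same argument.
Moreover, moments of any order greater than four suffice in place of eighth moments, and the consistency of the variance estimator follows from the same bounds.
\end{abstract}

\section{Introduction}

Recursive residuals have been used to check the stability of a regression $y_t = x_t'\beta_t + u_t$ since the CUSUM test of \citet{bde}.
\citet{sen} proved that their partial sums converge to a Brownian motion, \citet{kpa} admitted lagged dependent variables, and \citet{pk} found the drift under local alternatives.
\citet{jk} weighted the residuals by the regressors in order to detect breaks that are orthogonal to the mean regressor.
Theorem 1 of \citet{ob} (henceforth OB) gives the limit of this multivariate process for martingale difference errors, under both the null hypothesis and local alternatives.
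The limiting distributions of all their retrospective and fixed endpoint tests follow from it.

The difficulty is that the $t$-th summand contains the estimation error of period $t-1$ multiplied by $x_tx_t'$, a matrix that converges only on average.
The proof of OB, which is the only proof of the full statement known to us, compares the CUSUM with a transform of the partial sums of $x_tu_t$.
After a summation by parts over the matrices $x_tx_t'$, five error terms have to be bounded (their Lemma 3).
Local alternatives then require an auxiliary sample without a break, two more sums, and a second summation by parts (their Lemma 6).
The consistency of the variance estimator is quoted from \citet{kpa}.

We compare the CUSUM with a transform of the \emph{recursive estimates} instead.
The model with only an intercept shows why.
There the forecast error is $y_t - \overline y_{t-1} = t(\overline y_t - \overline y_{t-1})$, so that, with $\overline y_0=0$, the first $n$ forecast errors add up to $n \overline y_n - \sum_{t<n} \overline y_t$.
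In a general regression the same relation holds up to a matrix factor that is known one period ahead and tends to the identity \emph{term by term}.
The resulting error can be bounded without any cancellation among the matrices $x_tx_t'$.
Since the relation is algebraic, it holds whether or not there is a break.

The ingredients are classical.
The updating formula is found in \citet{plackett} and \citet{bde}, and \citet{dufour} uses the link between recursive residuals and differences of recursive estimates for diagnostics.
The weak limit of the recursive estimates underlies the fluctuation test of \citet{pkk}.
Summing a recursion and splitting the error into a martingale and a drift is common in stochastic approximation (see, e.g., \citealp{sharia}, Lemma 3.1).
That the limiting transform preserves Wiener measure is well known (see \citealp{jy}) and is also used by OB.
Our contribution is the decomposition \eqref{eq:key} below and the proof that it permits.

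Section \ref{sec:process} states the theorem, Section \ref{sec:identity} derives the decomposition, and Section \ref{sec:conclusion} concludes.
The Appendix completes the proof without using any result of OB.

We write $|\cdot|$ for the Euclidean norm and the associated operator norm, and $\|X\|_p = (E|X|^p)^{1/p}$.
The symbol $\Rightarrow$ stands for weak convergence in the Skorokhod space $D([0,m])^k$, and $W$ is a $k$-dimensional standard Brownian motion.

\section{The multivariate CUSUM process} \label{sec:process}

Let $y_t = x_t'\beta_t + u_t$ for $t \in \mathbb N$, where $x_t \in \mathbb R^k$ has first entry one, and put $\widehat C_t = t^{-1}\sum_{j=1}^t x_jx_j'$.

\begin{assumption} \label{ass:1} \
\begin{itemize}
\item[(a)] $E[u_t^2] = \sigma^2 > 0$ for all $t$, and $\sup_t E[|x_t|^\kappa + |u_t|^\kappa] < \infty$ for some $\kappa > 4$.
\item[(b)] $\widehat C_T \pto C$, and there is $\lambda > 0$ such that all eigenvalues of $\widehat C_t$, $t > k$, are at least $\lambda$.
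\item[(c)] $T^{-1} \sum_{t=1}^T x_tx_t'u_t^2 \pto \Omega$ for a positive definite matrix $\Omega$.
\end{itemize}
\end{assumption}

\begin{assumption} \label{ass:2}
$E[u_t \mid \mathcal F_{t-1}] = 0$ for all $t$, where $\mathcal F_t = \sigma(x_1, \ldots, x_{t+1}, u_1, \ldots, u_t)$.
\end{assumption}

Let $\widehat\beta_t$ be the least squares estimator from the first $t$ observations.
The recursive residuals are $w_t = 0$ for $t \leq k$ and $w_t = f_te_t$ for $t > k$, where
\[
e_t = y_t - x_t'\widehat\beta_{t-1}, \qquad
f_t = \big(1 + (t-1)^{-1} x_t' \widehat C_{t-1}^{-1} x_t\big)^{-1/2}.
\]
As usual, the definition of $w_{k+1}$ presupposes that $\widehat C_k$ is invertible.
With $\widehat\sigma_T^2$ the sample variance of $w_{k+1}, \ldots, w_T$, the multivariate CUSUM process is
\[
Q_T(r) = \frac{1}{\widehat\sigma_T \sqrt T}\, \widehat C_T^{-1/2} \sum_{t=1}^{\rT} x_tw_t .
\]
The coefficients follow $\beta_t = \beta_0 + T^{-1/2} g(t/T)$ for a bounded and piecewise constant function $g$, so that the null hypothesis is the case $g = 0$.
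Define
\[
h(r) = \frac1\sigma \int_0^r g(z) \dd z - \frac1\sigma \int_0^r \frac1z \int_0^z g(v) \dd v \dd z .
\]

\begin{theorem} \label{thm}
Under Assumptions \ref{ass:1} and \ref{ass:2}, for every $m < \infty$, as $T \to \infty$,
\[
Q_T(r) \Rightarrow \sigma^{-1} C^{-1/2} \Omega^{1/2} W(r) + C^{1/2} h(r), \quad r \in [0,m].
\]
In particular, if $\Omega = \sigma^2 C$ as in OB, then $Q_T \Rightarrow W + C^{1/2}h$, and $Q_T \Rightarrow W$ under the null hypothesis.
\end{theorem}

The limits of the test statistics follow by continuous mapping.
For example, let $Q$ be the limit process, $|\cdot|_\infty$ the maximum norm, and $d$ a positive continuous boundary.
The backward CUSUM statistic then satisfies
\[
\max_{1 \leq t \leq T} \frac{|Q_T(1) - Q_T(\frac{t-1}{T})|_\infty}{d(\frac{T-t+1}{T})}
\dto \sup_{0 \leq r \leq 1} \frac{|Q(1) - Q(r)|_\infty}{d(1-r)} .
\]

\begin{remark} \label{rem:assumptions}
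Theorem 1 of OB is the case $\kappa = 8$ and $\Omega = \sigma^2C$.
Three points in the wording of their assumptions need comment.

First, we state the moment bounds uniformly in $t$, which is how OB use them in the proof of their Lemma 3.

Second, their condition (c) is printed with $T^{-1}(\sum_t x_tu_t)(\sum_t x_tu_t)'$ on the left.
This cannot be meant literally.
The matrix has rank at most one, so it has no positive definite limit if $k \geq 2$, and for $k=1$ a constant limit contradicts the asymptotic normality of the sum.
The condition serves to obtain their Lemma 1, that is,
\begin{equation} \label{eq:scores}
T^{-1/2} \sum_{t=1}^{\rT} x_tu_t \Rightarrow \Omega^{1/2} W(r).
\end{equation}
Given the other assumptions, our condition (c) is equivalent to \eqref{eq:scores}.
One direction is shown in the Appendix.
The other holds because weak convergence of martingales with uniformly bounded expected maximal jumps entails that of their quadratic variations (\citealp{js}, Corollary VI.6.30).
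Thus Theorem \ref{thm} covers every reading of the printed condition under which their Lemma 1 is true.

Third, OB present $\Omega = \sigma^2C$ as a consequence of Assumption \ref{ass:2}.
If $E[u_t^2 \mid \mathcal F_{t-1}] = \sigma^2$, then (c) does hold with this $\Omega$, by the law of large numbers for the martingale differences $x_tx_t'(u_t^2 - \sigma^2)$.
In general the equality has to be assumed, and Theorem \ref{thm} shows that it is necessary for a standard Brownian limit.
For instance, let $x_t = (1,z_t)'$, where $z_t$ alternates between $0$ and $1$ and $z_1$ is a fair coin toss, and let $u_t = (1+z_t)\eta_t$ with independent standard normal noise $\eta_t$.
Then $\Omega_{22} = 2$, whereas $\sigma^2C_{22} = 5/4$.
\end{remark}

\begin{remark} \label{rem:variants}
The proof also covers each of the following variants, as verified at the end of the Appendix.
(i) The bound $\lambda$ is random and almost surely positive.
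(ii) The function $g$ is merely Riemann integrable on $[0,m]$.
(iii) The pairs $(x_t,u_t)$ depend on $T$, as lagged dependent variables do under local alternatives.
In this case the bounds in Assumption \ref{ass:1} are understood uniformly in $T$, and the limits are required for the averages over $t \leq rT$, for each $r > 0$.
\end{remark}

\section{Recursive residuals and recursive estimates} \label{sec:identity}

Subtracting $x_t'\beta_0$ from $y_t$ leaves the recursive residuals unchanged, so we take $\beta_0 = 0$ from now on.
Let $Y_t = \sum_{j=1}^t x_jy_j$.
Put $b_t = \widehat\beta_t = (t\widehat C_t)^{-1}Y_t$ for $t > k$, and $b_t = 0$ for $0 \leq t \leq k$.
For $t \geq k+2$, the normal equations give the updating formula
\[
t \widehat C_t (b_t - b_{t-1}) = Y_t - (Y_{t-1} + x_tx_t'b_{t-1}) = x_te_t .
\]
Multiplying by $C\widehat C_t^{-1}$ and comparing with $x_tw_t = f_tx_te_t$, we obtain
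\begin{equation} \label{eq:key}
x_tw_t = tC(b_t - b_{t-1}) + G_tx_te_t, \qquad G_t = f_tI_k - C\widehat C_t^{-1}.
\end{equation}
The single matrix $G_t$ absorbs both the standardization of the residual and the fluctuation of the design.
Summation over $t$ yields
\[
\sum_{t=1}^n x_tw_t = C\Big(nb_n - \sum_{t=0}^{n-1} b_t\Big) + R_n ,
\]
where $R_n = 0$ for $n \leq k$ and, for $n > k$,
\[
R_n = R_{k+1} + \sum_{t=k+2}^n G_tx_te_t, \qquad R_{k+1} = x_{k+1}w_{k+1} - (k+1)Cb_{k+1}.
\]
To pass to continuous time, define
\[
V_T(r) = r\sqrt T\, C\, b_{\rT}, \qquad \Psi v(r) = v(r) - \int_0^r \frac{v(s)}{s} \dd s .
\]
For $n = \rT$ we have $T\int_0^r b_{\lfloor sT \rfloor} \dd s = \sum_{t<n} b_t + (rT - n)b_n$.
Hence, with no discretization error,
\begin{equation} \label{eq:exact}
\frac{1}{\sqrt T} \sum_{t=1}^{\rT} x_tw_t = \Psi V_T(r) + \frac{R_{\rT}}{\sqrt T} .
\end{equation}
In the Appendix we show that the remainder is negligible and that $\Psi V_T \Rightarrow \Psi Z$, where
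\[
Z(r) = \Omega^{1/2}W(r) + C\int_0^r g(s) \dd s .
\]
The map $\Psi$ sends $W$ to another Brownian motion and $\int_0^\cdot g$ to $\sigma h$, which accounts for both terms in Theorem \ref{thm}.

\section{Conclusion} \label{sec:conclusion}

Up to one remainder, the multivariate CUSUM of recursive residuals is a fixed linear transform of the path of the least squares estimator.
This identity reduces the invariance principle of OB to the ordinary martingale invariance principle, with no separate analysis of local alternatives and with fewer moments.
Their further results on infinite horizons, autocorrelated errors, and break date estimation are not considered here.

\appendix
\section{Appendix: Technical proofs}

We may assume $m \geq 1$.
The letter $K$ denotes finite constants that do not depend on $t$, $r$, $\delta$, or $T$.
Three standard results are used.
\begin{itemize}
\item[(F1)] \emph{Doob's inequality.}
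Martingale differences $\zeta_t \in \mathbb R^k$ satisfy
$\| \max_{n \leq N} |\sum_{t \leq n} \zeta_t| \|_2 \leq 2(\sum_{t \leq N} \|\zeta_t\|_2^2)^{1/2}$.
\item[(F2)] \emph{Martingale invariance principle} (\citealp{whitt}, Theorem 2.1(i)).
If a martingale difference array satisfies $E \max_{t \leq rT} |\zeta_{T,t}| \to 0$ and $\sum_{t \leq rT} \zeta_{T,t}\zeta_{T,t}' \pto r\Omega$ for each $r > 0$, then $\sum_{t \leq rT} \zeta_{T,t} \Rightarrow \Omega^{1/2}W(r)$.
\item[(F3)] \emph{Approximation theorem} (\citealp{bill}, Theorem 3.2).
Suppose that $X_{T,\delta} \Rightarrow X_\delta$ as $T \to \infty$ and that $X_\delta \Rightarrow X$ as $\delta \to 0$.
If $\lim_{\delta \to 0} \limsup_{T} P(\sup_r |X_T(r) - X_{T,\delta}(r)| > \epsilon) = 0$ for all $\epsilon > 0$, then $X_T \Rightarrow X$.
\end{itemize}

\subsection{Auxiliary lemmas}

Let $\xi_t = |x_tu_t| + |x_t|^2$ and $p = \kappa/2 > 2$, so that $\|\xi_t\|_p \leq K$.
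For $t \geq k+2$, put $\Delta_t = \beta_t - b_{t-1}$ and note that
\begin{equation} \label{eq:ef}
e_t = u_t + x_t'\Delta_t, \qquad 0 \leq 1 - f_t \leq \min\Big\{1, \frac{|x_t|^2}{\lambda(t-1)}\Big\}.
\end{equation}
Assumptions \ref{ass:1} and \ref{ass:2} are in force throughout.
The first lemma records the usual behavior of least squares.

\begin{lemma} \label{lem:ls}
Let $Z_T(r) = T^{-1/2}Y_{\rT}$.
\begin{itemize}
\item[(a)] $Z_T \Rightarrow Z$, and $\sup_{\delta \leq r \leq m} |V_T(r) - Z_T(r)| \pto 0$ for each $\delta \in (0,m)$.
\item[(b)] $\|\Delta_t\|_2 \leq Kt^{-1/2}$ for $k+2 \leq t \leq mT$, and $E \sup_{s \leq r} |V_T(s)| \leq K\sqrt r$ for $r \leq m$.
\end{itemize}
\end{lemma}

\begin{proof}
By definition,
\begin{equation} \label{eq:Y}
Y_n = \sum_{t=1}^n x_tu_t + \frac{1}{\sqrt T} \sum_{t=1}^n x_tx_t' g(t/T),
\end{equation}
and $V_T(r) = 0$ unless $n = \rT > k$, in which case
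\begin{equation} \label{eq:V}
V_T(r) = \frac{rT}{n}\, C\widehat C_n^{-1} Z_T(r).
\end{equation}

(a) Since $E\max_{t \leq n} \xi_t \leq (\sum_{t \leq n} E\xi_t^p)^{1/p} = o(\sqrt n)$, Assumption \ref{ass:1}(c) and (F2) give \eqref{eq:scores}.
For $a \in \mathbb R^k$, the nondecreasing functions $r \mapsto T^{-1}\sum_{t \leq rT}(a'x_t)^2$ converge pointwise in probability to the continuous function $r\,a'Ca$, and hence uniformly on $[0,m]$.
By polarization,
\begin{equation} \label{eq:lln}
\max_{n \leq mT} \frac nT |\widehat C_n - C| \pto 0 .
\end{equation}
Applying this to each of the finitely many intervals on which $g$ is constant shows that $T^{-1}\sum_{t \leq rT} x_tx_t'g(t/T) \pto C\int_0^r g$ uniformly in $r \leq m$.
Thus $Z_T \Rightarrow Z$ by \eqref{eq:Y}.
By \eqref{eq:lln}, the factor in front of $Z_T(r)$ in \eqref{eq:V} tends to $I_k$ in probability, uniformly on $[\delta,m]$, which gives the second claim.

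(b) By \eqref{eq:Y}, (F1), and Minkowski's inequality,
\[
\big\| \max_{t \leq n} |Y_t| \big\|_2 \leq K\sqrt n + Kn/\sqrt T \leq K\sqrt n, \qquad n \leq mT.
\]
Both claims follow, because $|b_t| \leq |Y_t|/(\lambda t)$, $|\beta_t| \leq KT^{-1/2}$, and $|V_T| \leq K|Z_T|$ by \eqref{eq:V}.
\end{proof}

\begin{lemma} \label{lem:rem}
$\max_{n \leq mT} |R_n| = o_P(\sqrt T)$.
\end{lemma}

\begin{proof}
The residual $w_{k+1}$ is a linear combination of $y_1, \ldots, y_{k+1}$ whose coefficient vector has length one, so $w_{k+1}$ and $R_{k+1}$ are $O_P(1)$.
The matrices $G_t$, $t \geq k+2$, are $\mathcal F_{t-1}$-measurable and do not depend on $T$.
By \eqref{eq:ef} and Assumption \ref{ass:1}(b), they are bounded by $1 + |C|/\lambda$ and tend to zero in probability.
With $1/p + 1/q = 1/2$, H\"older's inequality and bounded convergence give
\[
\varepsilon_t := \| \xi_t G_t \|_2 \leq \|\xi_t\|_p \|G_t\|_q \to 0 .
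\]
Now $G_tx_te_t = G_tx_tu_t + G_tx_tx_t'\Delta_t$, and the first term is a martingale difference.
We apply (F1) to it, and the Cauchy--Schwarz inequality with Lemma \ref{lem:ls}(b) to the second term:
\begin{equation} \label{eq:rem}
E \max_{n \leq mT} \Big| \sum_{t=k+2}^n G_tx_te_t \Big|
\leq 2\Big( \sum_{t=k+2}^{\lfloor mT \rfloor} \varepsilon_t^2 \Big)^{1/2}
+ K \sum_{t=k+2}^{\lfloor mT \rfloor} \frac{\varepsilon_t}{\sqrt t} = o(\sqrt T).
\end{equation}
Markov's inequality completes the proof.
\end{proof}

\begin{lemma} \label{lem:var}
$\widehat\sigma_T^2 \pto \sigma^2$.
\end{lemma}

\begin{proof}
The average $T^{-1}\sum_{t \leq T} u_t^2$ tends in probability to $\Omega_{11}$.
It has mean $\sigma^2$ and is bounded in $L^2$, so $\Omega_{11} = \sigma^2$.
As $T^{-1}\sum_{t \leq T} u_t \pto 0$ by \eqref{eq:scores}, the sample variance of $u_{k+1}, \ldots, u_T$ tends to $\sigma^2$.
By the triangle inequality for sample standard deviations, it suffices to show that $\sum_{t=k+1}^T (w_t - u_t)^2 = o_P(T)$.
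The first summand is $O_P(1)$.
For the others, $w_t - u_t = (f_t - 1)u_t + f_tx_t'\Delta_t$, and therefore
\[
\sum_{t=k+2}^T (w_t - u_t)^2
\leq 2\sum_{t=k+2}^T (1 - f_t)u_t^2 + 2\max_{t \leq T} |x_t|^2 \sum_{t=k+2}^T |\Delta_t|^2 .
\]
Both sums on the right have expectation $O(\log T)$, by \eqref{eq:ef} and Lemma \ref{lem:ls}(b), and $\max_{t \leq T} |x_t|^2 \leq \max_{t \leq T} \xi_t = o_P(\sqrt T)$.
\end{proof}

\subsection{Main proofs}

\subsubsection*{Proof of Theorem \ref{thm}}

We first show that $\Psi V_T \Rightarrow \Psi Z$.
For $0 < \delta < m$, let
\[
\Psi_\delta v(r) = \Big( v(r) - v(\delta) - \int_\delta^r \frac{v(s)}{s} \dd s \Big) 1_{\{r \geq \delta\}} .
\]
This map involves only the restriction of $v$ to $[\delta,m]$ and is Lipschitz in the uniform norm.
Since $Z$ has continuous paths, Lemma \ref{lem:ls}(a) and the continuous mapping theorem give $\Psi_\delta V_T \Rightarrow \Psi_\delta Z$.
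Moreover, $\Psi v(r) - \Psi_\delta v(r) = \Psi v(\min\{r,\delta\})$, so Lemma \ref{lem:ls}(b) yields
\[
E \sup_{r \leq m} |\Psi V_T(r) - \Psi_\delta V_T(r)|
\leq K\sqrt\delta + \int_0^\delta \frac{K\sqrt s}{s} \dd s = 3K\sqrt\delta .
\]
Because $E\sup_{s \leq r} |Z(s)| \leq K\sqrt r$, the process $\Psi Z$ is well defined and the same bound holds with $Z$ in place of $V_T$.
Hence $\Psi V_T \Rightarrow \Psi Z$ by (F3).

By linearity, $\Psi Z = \Omega^{1/2}\Psi W + \sigma Ch$.
Equation \eqref{eq:exact}, Lemmas \ref{lem:rem} and \ref{lem:var}, and Slutsky's theorem now give
\[
Q_T \Rightarrow \sigma^{-1}C^{-1/2}\Omega^{1/2}\,\Psi W + C^{1/2}h .
\]
Finally, $\Psi W$ is a continuous centered Gaussian process with independent components.
For a component $B$ of $W$ and $r, s > 0$,
\[
E[\Psi B(r)\, B(s)] = \min\{r,s\} - \int_0^r \frac{\min\{z,s\}}{z} \dd z = -s\log(r/s)\, 1_{\{s < r\}} .
\]
For $r \leq r'$ it follows that $E[\Psi B(r)\, \Psi B(r')] = \int_0^r \log(r/s) \dd s = r$.
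In both steps Fubini's theorem applies, since $\int_0^m s^{-1}\|B(s)\|_2 \dd s < \infty$.
Thus $\Psi W$ is a standard Brownian motion. \qed

\subsubsection*{Proof of Remark \ref{rem:variants}}

(i) Fix $\ell > 0$, and let $J_t$ indicate the event that all eigenvalues of $\widehat C_{k+1}, \ldots, \widehat C_t$ are at least $\ell$.
This indicator is $\mathcal F_{t-1}$-measurable.
If $b_t$, $G_t$, and $1 - f_t$ are multiplied by $J_t$, all moment bounds above hold with constants that depend on $\ell$.
These bounds are used only to bound probabilities, and the modification has no effect on the event $\{\lambda \geq \ell\}$, whose probability tends to one as $\ell \to 0$.

(ii) Apart from its boundedness, the form of $g$ matters only in the sentence after \eqref{eq:lln}.
Replacing $g$ by a step function $g_1$ changes the sum there, uniformly in $r$, by a quantity with expectation at most $KT^{-1}\sum_{t \leq mT} |g(t/T) - g_1(t/T)|$.
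This tends to $K\int_0^m |g - g_1|$, which can be made arbitrarily small.

(iii) The only change is that $\varepsilon_t$ depends on $T$.
Set $\varepsilon_t = 0$ outside the range $k+2 \leq t \leq mT$.
These numbers are bounded, and $\varepsilon_{\lceil rT \rceil} \to 0$ for each $r > 0$ by \eqref{eq:ef} and \eqref{eq:lln}.
After division by $\sqrt T$, the bound in \eqref{eq:rem} is at most
\[
2\Big(\int_0^m \varepsilon_{\lceil rT \rceil}^2 \dd r\Big)^{1/2} + K\int_0^m \varepsilon_{\lceil rT \rceil}\, r^{-1/2} \dd r ,
\]
which tends to zero by dominated convergence. \qed

\end{document}
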